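# Approximating the Robinson-Foulds Metric in Polylogarithmic Time per Rearrangement

Claude

*Autonomous unpublished manuscript*

## Abstract

Pattengale, Gottlieb, and Moret approximate the Robinson-Foulds (RF) distances among $m$ trees on $n$ taxa within a factor $1\pm\varepsilon$ by embedding each tree in dimension $k=O(\varepsilon^{-2}\log m)$, at a cost of $\Theta(nk)$ per tree. We show that an embedding with the same guarantee and the same order of dimension can be updated in $O(k\log n)$ worst-case time after a tree bisection and reconnection (TBR), although one such move may replace every nontrivial bipartition. A collection given as one tree and $M$ moves, chosen independently of the random bits, is thus embedded in $O((n+M)k\log n)$ time instead of $O(mnk)$. The embedding is a polynomial in random signs placed on the taxa, and its accuracy rests on a moment inequality special to trees. For trees given explicitly, we approximate all distances with high probability in $O(mn+m^2\varepsilon^{-2}\log(1/\varepsilon))$ time on a word RAM. For fixed $\varepsilon$, this is linear in the size of the input and output.

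## 1 Introduction

Large collections of phylogenetic trees are often produced by rearrangement. Parsimony searches and Bayesian samplers pass from one tree to the next by nearest neighbor interchange (NNI), subtree pruning and regrafting (SPR), or TBR [Allen and Steel (2001)]. The resulting trees are usually compared under the RF metric [Robinson and Foulds (1981)], which counts the bipartitions on which two trees disagree. The algorithm of [Day (1985)] gives all distances among $m$ trees on $n$ taxa in $O(m^2n)$ time. The scheme of [Pattengale et al. (2007)], which we call PGM, gives $(1\pm\varepsilon)$-approximations in $O(mnk+m^2k)$ time, where $k=\Theta(\varepsilon^{-2}\log m)$. It applies the lemma of [Johnson and Lindenstrauss (1984)] to indicator vectors of bipartitions.

General tools reduce these costs. Once the bipartitions have been hashed, a sparse projection embeds a tree in $O(n\varepsilon^{-1}\log m+k)$ time [Kane and Nelson (2014)], and a median of bucketed sketches needs $O(n\log m+k)$ time [Charikar et al. (2002), Thorup and Zhang (2012)]. The vectors can be compressed to an optimal number of bits [Indyk and Wagner (2021)]. All-pairs Hamming distances can be approximated in time within polylogarithmic factors of linear, for fixed $\varepsilon$ [Kowaluk et al. (2025)]. On the exact side, HashRF shares work among trees through a table of distinct bipartitions [Sul and Williams (2008)].

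All these methods handle every distinct bipartition of the collection. That is cheap under NNI, which changes one bipartition at a time. One SPR move, however, can change $n-3$ of them, and $m\le n$ trees linked by single moves can have $\Omega(mn)$ distinct bipartitions.

In this paper we remove the need to handle bipartitions individually. Our main result (Theorem 3) has two parts, both holding with high probability on a word RAM.

- If the collection is given as one tree and $M$ moves that do not depend on our random bits, we embed it in $O((n+M)k\log n)$ time. For fixed $\varepsilon$, a move costs $O(\log m\log n)$ and a distance costs $O(\log m)$. We know of no earlier scheme for collections of trees with polylogarithmic cost per SPR or TBR move and per query.
- If the trees are given explicitly, as in PGM, we approximate the whole distance matrix in $O(mn+m^2)$ time for fixed $\varepsilon$. This removes the logarithm from both terms of the PGM bound.

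The first part uses a simple sketch: give each taxon a random sign, multiply the signs in each clade, and add the products. Accumulating random taxon labels over clades is not new. It appears as hashing in [Amenta et al. (2003)] and as the "direct embedding" of PGM. The resulting edge labels are dependent, however, so the Johnson-Lindenstrauss lemma does not apply to them. Products of signs have also been used to sketch tensors, where the variance bounds grow exponentially with the number of factors [Indyk and McGregor (2008), Braverman et al. (2010)]. We prove that, for the clades of two trees, the dependence costs only an absolute constant. We then use the product structure to update all clades along a path at once.

Section 2 fixes notation. Section 3 analyzes the embedding and states the main theorem. Section 4 gives the algorithms and completes its proof. Section 5 shows that the speedup can be polynomial and gives evidence that it requires approximation.

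## 2 Terminology and Definitions

A *phylogenetic tree* on a set $S$ of $n\ge4$ taxa is an unrooted tree with leaf set $S$ and no vertex of degree 2. It need not be binary. Fix a taxon $r$. The *clade* of an edge is the set of taxa that the edge separates from $r$. Distinct edges have distinct nonempty clades, and clades correspond to bipartitions. We write $\mathcal C(T)$ for the set of clades of $T$.

**Definition 1.** *For phylogenetic trees $T,T'$ on $S$, let $D(T,T')=|\mathcal C(T)\,\triangle\,\mathcal C(T')|$. Their* RF distance *is $D(T,T')/2$.*

We work with $D$, which is an integer-valued metric bounded by $2n$.

**Definition 2.** *A* move *turns one phylogenetic tree on $S$ into another by deleting $O(1)$ specified edges and then inserting $O(1)$ specified edges, creating or discarding internal vertices as needed. A* history *of length $M$ consists of an initial tree and $M$ further trees, each specified by one move applied to some earlier tree. Among these $M+1$ trees, $m$ are marked as the collection to be compared.*

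NNI, SPR, and TBR operations are moves, and so is the inverse of a move. A history may branch, as do the "islands" of trees in the experiments of PGM.

We use a word RAM whose word length is logarithmic in the input size and $1/\varepsilon$, and which supplies a random word at unit cost. The input is fixed independently of the random bits.

## 3 Theoretical Basis for the Algorithm

### 3.1 Sign Representation

For $s\in\{-1,1\}^S$ and $C\subseteq S$, put $s(C)=\prod_{x\in C}s_x$.

**Definition 3.** *The* sign sum *of $T$ is $Z_s(T)=\sum_{C\in\mathcal C(T)}s(C)$.*

Let $s$ be uniformly random. The terms of $Z_s(T)$ are dependent, since the sign of a clade is the product of the signs of its children. They can nevertheless be divided into two independent families.

**Lemma 1.** *$\mathcal C(T)$ can be partitioned into two classes such that, within each class, the variables $s(C)$ are mutually independent uniform signs.*

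*Proof.* Root $T$ at $r$. Each internal vertex has at least two children, which we order arbitrarily. Class 1 consists of the edges from an internal vertex to its first child. Class 2 consists of all other edges, including the edge at $r$.

Define the *pivot* of an edge $e$ by walking from its lower end down to a leaf. Always take the last child if $e$ is in class 1, and always the first child if $e$ is in class 2. Every edge of this walk is in the class opposite to that of $e$. Hence, if another edge of the class of $e$ has this pivot in its clade, it lies strictly above $e$.

List a class in order of nonincreasing depth. The pivot of each edge then belongs to its clade and to no earlier clade in the list. Conditioning on the signs of all other taxa fixes the earlier variables and leaves the current one uniform. □

### 3.2 Moments of Sign Sums

The pivot argument resembles peeling in tabulation hashing [Pătraşcu and Thorup (2012)]. The next step, from a union of independent families to moment bounds, is classical in harmonic analysis [Rudin (1960)].

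**Theorem 1.** *Let $X=\sum_C a_C\,s(C)$, where $C$ ranges over $\mathcal C(T)\cup\mathcal C(T')$ and the $a_C$ are real. Then*

$$\mathbb E X^2=\|a\|_2^2,\qquad \mathbb E X^{2p}\le(2p-1)!!\,\bigl(4\|a\|_2^2\bigr)^p\quad(p=1,2,\dots).$$

*Proof.* If $C\ne C'$, then $\mathbb E[s(C)s(C')]=\mathbb E\,s(C\triangle C')=0$. This gives the identity.

Partition $\mathcal C(T)$ by the two classes of $T$, and $\mathcal C(T')\setminus\mathcal C(T)$ by the two classes of $T'$. Then $X=X_1+\dots+X_4$, where each $X_j$ is a linear combination of independent signs. Let $\sigma_j$ be the Euclidean norm of its coefficients.

Expand $\mathbb E X_j^{2p}$ and replace the signs by independent standard Gaussians. Terms with an odd exponent still vanish, and no other term decreases. Hence $\mathbb E X_j^{2p}\le(2p-1)!!\,\sigma_j^{2p}$. By the Minkowski and Cauchy-Schwarz inequalities,

$$(\mathbb E X^{2p})^{1/2p}\le((2p-1)!!)^{1/2p}\sum_{j=1}^4\sigma_j\le 2\,((2p-1)!!)^{1/2p}\,\|a\|_2.\qquad\square$$

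**Corollary 1.** *Let $D=D(T,T')>0$ and $0<\eta\le1$. Put $Y=(Z_s(T)-Z_s(T'))^2/D$ and $\bar Y=Y\cdot\mathbf 1[Y\le100/\eta]$. Then*

$$\mathbb EY=1,\qquad \mathbb EY^2\le48,\qquad \mathbb E\bar Y\ge1-\eta/2,\qquad \mathbb E e^{Y/16}\le3/2.$$

*Proof.* The difference of the sign sums has exactly $D$ nonzero coefficients, each equal to $\pm1$. Theorem 1 gives the first two claims. The third follows from $Y-\bar Y\le\eta Y^2/100$. Finally, $(2p-1)!!\le2^{p-1}p!$ gives $\mathbb EY^p\le8^pp!/2$, so $\mathbb Ee^{Y/16}\le1+\frac12\sum_{p\ge1}2^{-p}=3/2$. □

### 3.3 Reducing Dimensionality

We need slightly more than preservation of the norm: almost all of it should come from coordinates of moderate size.

**Definition 4.** *Let $\Phi$ map trees to $\mathbb Z^k$. Put $x=\Phi(T)-\Phi(T')$ and $D=D(T,T')$. We call $\Phi$* $\eta$-faithful *on $(T,T')$ if*

$$(1-\eta)D\ \le\ \frac1k\sum_{t:\ x_t^2\le100D/\eta}x_t^2\ \le\ \frac1k\|x\|_2^2\ \le\ (1+\eta)D.$$

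Each coordinate of our maps is a sign sum, so they are always faithful when $D=0$.

**Lemma 2.** *Let $0<\eta\le1$, let $Y$ be any nonnegative random variable, and define $\bar Y$ as above. Suppose that*

$$\mathbb EY\le1+3\eta/4,\qquad\mathbb E\bar Y\ge1-3\eta/4,\qquad\mathbb Ee^{Y/32}\le3.\tag{1}$$

*Take $k$ independent copies of $Y$. With probability at least $1-2e^{-c_0\eta^2k}$, their average is at most $1+\eta$ and the average of their truncations is at least $1-\eta$. Here $c_0>0$ is an absolute constant.*

*Proof.* We use Bernstein's inequality [Boucheron et al. (2013), Section 2.8]. If $\mathbb E|V|^p\le\frac12p!\,vb^{p-2}$ for all integers $p\ge2$, then the average of $k$ independent copies of $V$ exceeds $\mathbb EV+\tau$ with probability at most $\exp(-k\tau^2/(2v+2b\tau))$.

By (1), $\mathbb E\bar Y^p\le\mathbb EY^p\le3\cdot32^pp!$. Apply the inequality to $Y$ and to $-\bar Y$, with $v=6\cdot32^2$, $b=32$, and $\tau=\eta/4$. □

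**Theorem 2.** *Let $s^1,\dots,s^k$ be independent uniform sign vectors, and let $\Phi(T)=(Z_{s^1}(T),\dots,Z_{s^k}(T))$. For $0<\eta\le1$ and any fixed pair of trees, $\Phi$ is $\eta$-faithful with probability at least $1-2e^{-c_0\eta^2k}$.*

*Proof.* Corollary 1 implies (1), so Lemma 2 applies. □

*Remark.* The direct embedding of PGM adds taxon labels modulo 6 and maps each sum to the distribution of [Achlioptas (2003)]. The argument given there checks the distribution of each label and the chance of a collision, but does not address their joint dependence. Our proof supplies that step. The pivot argument works for sums in any finite abelian group, and sums over distinct clades are pairwise independent. Scaled to unit variance, the Achlioptas variable is symmetric and has $2p$-th moment $3^{p-1}\le(2p-1)!!$. Theorems 1 and 2 therefore hold for that embedding as well.

### 3.4 The Algorithm

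**Theorem 3.** *Fix a constant $c\ge1$. Let $0<\varepsilon\le1/2$, and let $T_1,\dots,T_m$, $m\ge2$, be phylogenetic trees on the same $n$ taxa. There are randomized algorithms with the following running times. With probability at least $1-m^{-c}$, all their estimates are within a factor $1\pm\varepsilon$ of the RF distances.*

*(a) Given a history of length $M$, the trees are embedded in $\mathbb Z^k$, $k=O(\varepsilon^{-2}\log m)$, in time*

$$O\bigl((n+M)\,k\log n\bigr).$$

*Any RF distance is then estimated in $O(k)$ time by $\|\Phi(T_i)-\Phi(T_j)\|_2^2/(2k)$. The entire matrix can be estimated in $O(m^2\varepsilon^{-2}\log(1/\varepsilon))$ additional time.*

*(b) Given the trees explicitly, the entire matrix is estimated in time*

$$O\bigl(mn+m^2\varepsilon^{-2}\log(1/\varepsilon)\bigr).$$

Both algorithms proceed in three steps:

1. choose $k$ sign vectors on the taxa;
2. evaluate the sign sums of each tree, by updating them (Section 4.1) or by hashing (Section 4.2);
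3. compare the resulting vectors (Section 4.3).

The proof is assembled in Section 4.4.

## 4 A Framework and Implementation Tradeoffs

Throughout this section, $\eta$ is the power of two with $\varepsilon/20000<\eta\le\varepsilon/10000$. We make no attempt to optimize constants.

### 4.1 Direct Embedding under Rearrangements

We use the top trees of [Alstrup et al. (2005)]. Each tree of a forest may have up to two *exposed* vertices. A *boundary vertex* of a connected subgraph is a vertex of it that is exposed or is incident to an edge outside it. A *cluster* is a connected subgraph with at least one edge and at most two boundary vertices. A *top tree* is a binary hierarchy of clusters. Its leaves are the edges and its root is the whole tree. Each nonleaf cluster is the union, or *join*, of its two children, which share exactly one vertex.

Theorem 1 of that paper maintains top trees for a forest of size $O(n)$ in linear space. Inserting an edge, deleting an edge, or exposing a vertex requires $O(1)$ creations and destructions of one-edge clusters and $O(\log n)$ joins and splits. These are identified in $O(\log n)$ worst-case time. A cluster that survives an update keeps its edges and its boundary vertices.

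**Theorem 4.** *For any $k$ sign vectors, the $k$ sign sums of a tree can be maintained in $O(k\log n)$ worst-case time per move, using $O(nk\log n)$ initialization time and $O(nk)$ words.*

*Proof.* It suffices to treat one sign vector $s$ with constant work per cluster. Give every vertex that is not a taxon the sign 1. For a subgraph $K$, let $s(K)$ be the product of the signs of its vertices. In a move, deletions precede insertions, so every intermediate graph is a forest in which taxa have degree at most 1.

For a cluster $K$, a vertex $u\in K$, and an edge $e\in K$, let $K(e,u)$ be the component of $K-e$ that does not contain $u$. Define

$$F(K,u)=\sum_{e\in K}s(K(e,u)),\qquad G(K,u,v)=\sum_{e\text{ on the path from }u\text{ to }v}s(K(e,u)).$$

In particular, $G(K,u,u)=0$. With $K$ we store $s(K)$ and the values of $F$ and $G$ at its boundary vertices. These are $O(1)$ integers of magnitude $O(n)$. If $K$ is a single edge $uv$, then $s(K)=s_us_v$ and $F(K,u)=G(K,u,v)=s_v$.

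Now let $K$ be the join of $A$ and $B$ at a vertex $w$. Since $w$ has degree at least 2, it is not a taxon. Thus $s_w=1$ and $s(K)=s(A)s(B)$. For $u\in A$, the edges of $K$ are of three kinds:

- if $e\in B$, then $K(e,u)=B(e,w)$;
- if $e\in A$ is off the path from $u$ to $w$, then $K(e,u)=A(e,u)$;
- if $e$ is on that path, then $K(e,u)=A(e,u)\cup B$.

Consequently, for $u\in A$ and $v\in B$,

$$F(K,u)=F(A,u)+\bigl(s(B)-1\bigr)G(A,u,w)+F(B,w),$$

$$G(K,u,v)=s(B)\,G(A,u,w)+G(B,w,v).$$

The same formulas hold with $A$ and $B$ exchanged.

All the values needed on the right are stored. Indeed, $w$ is a boundary vertex of both children, and a boundary vertex of $K$ is a boundary vertex of each child containing it. The formulas also cover every pair of distinct boundary vertices of $K$. If both lay in $A\setminus\{w\}$, then $A$ would have three boundary vertices, and likewise for $B$. A join therefore takes constant time. A split merely discards the values of the parent.

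After a move we expose $r$ and read $F(T,r)=Z_s(T)$ at the root cluster. To initialize, we insert the edges of the first tree one at a time. □

*Remark.* Branch lengths that are word-sized integers can be included. Multiply the one-edge values of $F$ and $G$ by the length of the edge, and leave the join formulas unchanged. Theorem 1 allows arbitrary coefficients, so $\|\Phi(T)-\Phi(T')\|_2^2/k$ then estimates, with the same guarantee, the sum of the squared differences of branch lengths. This is the branch score of [Kuhner and Felsenstein (1994)].

### 4.2 Combining Hashing with Embedding

For explicit trees we want constant work per edge. We use the XOR labels of PGM, count them in buckets as in [Charikar et al. (2002)], and sample a Hadamard transform as in [Ailon and Chazelle (2009)].

**Theorem 5.** *There is a random map into $\mathbb Z^k$, $k=O(\eta^{-2}\log m)$, that is $\eta$-faithful on any fixed pair with probability at least $1-1/(4\sqrt m)$. It can be sampled, and evaluated on a tree, in $O(n+m\eta^{-2}\log(1/\eta))$ time.*

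*Proof.* Take $N=2^b=\Theta(\eta^{-2}\sqrt m)$, with a sufficiently large constant. Give the taxa independent uniform labels $h_x\in\mathbb F_2^b$. Each nonzero $u\in\mathbb F_2^b$ defines signs $s^u_x=(-1)^{u\cdot h_x}$. Any two distinct nonzero vectors over $\mathbb F_2$ are linearly independent, so the vectors $s^u$ are uniform and pairwise independent. Draw nonzero $u_1,\dots,u_k$ independently and uniformly, and map $T$ to $(Z_{s^{u_t}}(T))_{t\le k}$.

To evaluate the map, compute the XOR of the labels of each clade in one traversal. Let $H[z]$ be the number of clades with XOR equal to $z$. Then

$$Z_{s^u}(T)=\sum_z H[z](-1)^{u\cdot z},$$

so one fast Walsh-Hadamard transform gives all these sums. The time is $O(n+N\log N+k)$, which is within the stated bound.

Fix a pair with $D>0$, and let $Y_u$ be the variable of Corollary 1 for $s^u$. Consider the averages of $Y_u$, $\bar Y_u$, and $e^{Y_u/32}$ over all $u\ne0$. Their expectations are, respectively, $1$, at least $1-\eta/2$, and at most $3/2$. By pairwise independence, each has variance at most $48/(N-1)$. Chebyshev's inequality shows that these averages satisfy the bounds in (1), except with probability $O(1/(\eta^2N))\le1/(8\sqrt m)$.

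Condition on labels for which they do. Lemma 2 then applies to the independent samples $Y_{u_t}$. For suitable $k=O(\eta^{-2}\log m)$, its failure probability is at most $1/(8\sqrt m)$. □

### 4.3 Comparing All Pairs

Comparing two vectors directly costs $O(k)$. If the scale of their distance is known, a few bits of each coordinate suffice, and many coordinates can be compared by one table lookup. Keeping a short sketch for each scale goes back to [Kushilevitz et al. (2000)], and quantization with wraparound appears in [Boufounos (2012)]. We avoid searching for the scale by predicting it from distances already estimated.

**Theorem 6.** *Suppose that we are given the images of $T_1,\dots,T_m$ under a constant, odd number of maps into $\mathbb Z^k$, with $k=O(\eta^{-2}\log m)$ and entries of magnitude $O(n)$. Suppose also that, on each pair, a majority of the maps are $\eta$-faithful. Then all distances can be estimated within a factor $1\pm\varepsilon$, deterministically, in time*

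$$O\bigl(m^2\varepsilon^{-2}\log(1/\varepsilon)+mk\log n\bigr).$$

*Proof.* We describe two estimates for a single map, under which the two trees have images $y,y'$ and $x=y-y'$. The algorithm uses the median over the maps, which inherits any error bound valid for every faithful map.

The *full estimate* is $\|x\|_2^2/k$. It costs $O(k)$ and has error at most $\eta D$.

*The short estimate.* Let $U\ge1$ be a power of four, and put $\lambda=\eta\sqrt U$ and $R=\eta^{-2}$. Write $|a|_P$ for the distance from $a$ to the nearest multiple of $P$. Define

$$z_t=\lfloor y_t/\lambda\rfloor\bmod R,\qquad z'_t=\lfloor y'_t/\lambda\rfloor\bmod R,\qquad W_U=\frac{\lambda^2}{k}\sum_t|z_t-z'_t|_R^2.$$

We claim that, for a faithful map,

$$D\le U\quad\Longrightarrow\quad|W_U-D|\le5\eta U.\tag{2}$$

We always have $|x_t|_{\lambda R}\le|x_t|$. Equality holds when $x_t^2\le100D/\eta$, since then $|x_t|\le10\sqrt{U/\eta}\le\lambda R/2$. By faithfulness, the root mean square of the numbers $|x_t|_{\lambda R}$ is within $\eta\sqrt D$ of $\sqrt D$. Moreover, $\lambda|z_t-z'_t|_R$ differs from $|x_t|_{\lambda R}$ by at most $\lambda$. Hence $|\sqrt{W_U}-\sqrt D|\le2\eta\sqrt U$. Multiplying by $\sqrt{W_U}+\sqrt D\le(2+2\eta)\sqrt U$ proves (2).

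We precompute the residues of all trees for all $U\le48n$, in $O(mk\log n)$ time. A residue has $\beta=2\log_2(1/\eta)$ bits. Let $g=\lfloor(\log_2m)/(2\beta)\rfloor$. If $g\ge1$, we pack the residues in blocks of $g$ and tabulate the contribution of every pair of blocks. The table has at most $m$ entries and takes $O(m\log m)$ time to build. A short estimate then costs $O(\lceil k/g\rceil)=O(\eta^{-2}\beta)$. If $g=0$, then $k=O(\eta^{-2}\beta)$ and no packing is needed.

*The order of comparisons.* Write $D_{ij}=D(T_i,T_j)$. We compute estimates $E_{ij}$ for $j<i$, in increasing order of $i$ and then of $j$. On completing row $i$, we record an index $p(i)<i$ that minimizes $E_{i,p(i)}$. For $E_{i1}$ we use the full estimate. For $1<j<i$ we do the following.

1. Set $V=2(E_{i,p(j)}+E_{j,p(j)})$. If $V=0$, return 0.
2. Let $U\ge1$ be the least power of four with $U\ge V$. If $W_U\ge U/256$, return $W_U$.
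3. Otherwise return the full estimate.

*Accuracy.* Assume inductively that all earlier estimates have relative error at most $\varepsilon\le1/2$. The triangle inequality gives

$$D_{ij}\le V\le3\bigl(D_{i,p(j)}+D_{j,p(j)}\bigr)\le12n.\tag{3}$$

Step 1 is therefore correct. If $V>0$, then $V\ge1$ because distances are integers, so $U<4V\le48n$ and (2) applies. If step 2 returns, then $D_{ij}\ge U/256-5\eta U\ge U/300$, and the error is at most $1500\eta D_{ij}\le\varepsilon D_{ij}$. Step 3 has error at most $\eta D_{ij}$. This completes the induction.

*Time.* It remains to show that each row reaches step 3 only $O(\log n)$ times. Let $\mu_j=\min_{l<j}D_{jl}$. The choice of $p(j)$ gives $D_{j,p(j)}\le3\mu_j$. By (3) and the triangle inequality,

$$V\le3D_{ij}+6D_{j,p(j)}\le3D_{ij}+18\mu_j.$$

If $V>0$ and $\mu_j\le3D_{ij}$, then $U<228D_{ij}$. In that case $W_U\ge U/228-5\eta U\ge U/256$, and step 2 returns. Step 3 is thus reached only when $\mu_j>3D_{ij}$.

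Suppose that row $i$ reaches step 3 at both $j$ and $j'$, with $j<j'$. Then

$$D_{ij}\ge D_{j'j}-D_{ij'}\ge\mu_{j'}-D_{ij'}>2D_{ij'}.$$

These distances are integers in $[0,2n]$, each less than half of the preceding one, so there are $O(\log n)$ of them. All full estimates together cost $O(mk\log n)$. □

### 4.4 Proof of the Main Theorem

*Proof of Theorem 3.* (a) Take $k=O(\eta^{-2}\log m)$ large enough that the failure probability in Theorem 2 is at most $m^{-c-2}$. With probability at least $1-m^{-c}$, the map is faithful on all pairs.

Traverse the history depth first, undoing each move on return, and copy the vector of each marked tree. This takes at most $2M$ moves and $m\le M+1$ copies, so Theorem 4 gives the embedding time. For the matrix, apply Theorem 6 with one map. Its term $mk\log n$ is absorbed by the embedding time.

(b) Take $q$ independent maps from Theorem 5, where $q\ge4(c+2)$ is an odd constant. On a fixed pair, a majority fail with probability at most $2^q(4\sqrt m)^{-q/2}=m^{-q/4}$. The hypothesis of Theorem 6 therefore holds with probability at least $1-m^{-c}$.

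The total time is the claimed bound plus $O(m\varepsilon^{-2}\log m\log n)$. This last term is absorbed in each of three cases:

- if $n\le m$, then $\log m\log n=O(m)$;
- if $\varepsilon^{-2}>\sqrt n$, then $\log m\log n=O(m\log(1/\varepsilon))$;
- otherwise, $\varepsilon^{-2}\log m\log n\le\sqrt n\log^2n=O(n)$.

In both parts we halt the procedure of Theorem 6 if it exceeds its time bound or requests a scale above $48n$. This can happen only in the failure event, so the time bounds always hold. □

Table 1 compares the bounds. We do not claim that the dependence on $\varepsilon$ is optimal. For very small $\varepsilon$, it can be quicker to compare the embedded vectors by fast rectangular matrix multiplication.

**Table 1: Running times for all pairs, with $k=\Theta(\varepsilon^{-2}\log m)$**

| Method | Embedding | Comparison |
|---|---|---|
| Day (exact) | none | $O(m^2n)$ |
| PGM | $O(mnk)$ | $O(m^2k)$ |
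| Sparse projection | $O(mn\varepsilon^{-1}\log m+mk)$ | $O(m^2k)$ |
| Median of bucketed sketches | $O(mn\log m+mk)$ | $O(m^2k)$ |
| Theorem 3(a), history | $O((n+M)k\log n)$ | $O(m^2\varepsilon^{-2}\log(1/\varepsilon))$ |
| Theorem 3(b), explicit trees | $O(mn)$ plus the comparison bound | $O(m^2\varepsilon^{-2}\log(1/\varepsilon))$ |

## 5 Two Hard Families

Our first family shows that no method that lists the distinct bipartitions can match Theorem 3(a), even if it updates its sketches incrementally.

**Proposition 1.** *For $2\le m\le n$, there is a history of $m-1$ SPR moves whose trees have at least $m(n-3)/2$ distinct nontrivial bipartitions.*

*Proof.* Place the taxa on a circle, and let $T_i$ be the caterpillar with leaf order $i,i+1,\dots,i+n-1$ modulo $n$. Moving its first leaf to the other end gives $T_{i+1}$. Each of the $n-3$ nontrivial bipartitions of $T_i$ cuts the circle at two gaps, one of which is the gap before $i$. A bipartition therefore occurs in at most two of the trees. □

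For $m=\lfloor\sqrt n\rfloor$ and fixed $\varepsilon$, listing takes $\Omega(n^{3/2})$ time, whereas Theorem 3(a) estimates the entire matrix in $O(n\log^2n)$ time. For $m=n$, the cost of embedding falls from $\Omega(n^2)$ to $O(n\log^2n)$.

Our second family, a standard reduction through set intersection, indicates why we approximate.

**Proposition 2.** *Suppose that $Q$ specified RF distances in a history can be computed exactly in $(n+M+Q)^{1+o(1)}$ time. Then the triangles of a graph with $h$ edges can be counted in $h^{1+o(1)}$ time.*

*Proof.* Discard isolated vertices. Build a binary tree on $O(h)$ taxa that has, for each vertex $x$, a pendant subtree $((a_x,b_x),c_x)$. For each vertex $u$, obtain $T_u$ from this tree by changing the subtree of every neighbor $x$ of $u$ to $((a_x,c_x),b_x)$. This takes $2h$ NNI moves in total.

The RF distance between $T_u$ and $T_v$ is $\deg u+\deg v-2t_{uv}$, where $t_{uv}$ is the number of common neighbors. The $h$ queries given by the edges thus determine $\frac13\sum_{uv}t_{uv}$, the number of triangles. □

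We know of no triangle-counting algorithm with this running time on general graphs.

## 6 Conclusion

Clade signs obtained by multiplying taxon signs are independent enough to give a Johnson-Lindenstrauss guarantee. Their product form also lets us update the embedding in $O(\log n)$ time per coordinate after a rearrangement. For fixed $\varepsilon$, the cost of embedding a collection given by its history is therefore within polylogarithmic factors of the size of that description. For explicit trees and fixed $\varepsilon$, the cost of estimating all distances is linear in the size of the input and output.

Our results are asymptotic, and we have not implemented the algorithms. It remains open whether the factor $\varepsilon^{-2}$ in the update time can be reduced.

## References

[Achlioptas (2003)] Achlioptas, D., 2003. Database-friendly random projections: Johnson-Lindenstrauss with binary coins. J. Comput. Syst. Sci. 66, 671–687.

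[Ailon and Chazelle (2009)] Ailon, N., Chazelle, B., 2009. The fast Johnson-Lindenstrauss transform and approximate nearest neighbors. SIAM J. Comput. 39, 302–322.

[Allen and Steel (2001)] Allen, B., Steel, M., 2001. Subtree transfer operations and their induced metrics on evolutionary trees. Annals of Combinatorics 5, 1–15.

[Alstrup et al. (2005)] Alstrup, S., Holm, J., de Lichtenberg, K., Thorup, M., 2005. Maintaining information in fully dynamic trees with top trees. ACM Trans. Algorithms 1, 243–264. Theorem numbering as in arXiv:cs/0310065.

[Amenta et al. (2003)] Amenta, N., Clarke, F., St. John, K., 2003. A linear-time majority tree algorithm. In: Proc. WABI'03, LNCS 2812.

[Boucheron et al. (2013)] Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press.

[Boufounos (2012)] Boufounos, P., 2012. Universal rate-efficient scalar quantization. IEEE Trans. Inf. Theory 58, 1861–1872.

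[Braverman et al. (2010)] Braverman, V., Chung, K.-M., Liu, Z., Mitzenmacher, M., Ostrovsky, R., 2010. AMS without 4-wise independence on product domains. In: Proc. STACS'10.

[Charikar et al. (2002)] Charikar, M., Chen, K., Farach-Colton, M., 2002. Finding frequent items in data streams. In: Proc. ICALP'02.

[Day (1985)] Day, W., 1985. Optimal algorithms for comparing trees with labeled leaves. J. Classif. 2, 7–28.

[Indyk and McGregor (2008)] Indyk, P., McGregor, A., 2008. Declaring independence via the sketching of sketches. In: Proc. SODA'08.

[Indyk and Wagner (2021)] Indyk, P., Wagner, T., 2021. Optimal (Euclidean) metric compression. arXiv:2110.03152.

[Johnson and Lindenstrauss (1984)] Johnson, W., Lindenstrauss, J., 1984. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. 26, 189–206.

[Kane and Nelson (2014)] Kane, D., Nelson, J., 2014. Sparser Johnson-Lindenstrauss transforms. J. ACM 61 (1).

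[Kowaluk et al. (2025)] Kowaluk, M., Lingas, A., Persson, M., 2025. Approximate all-pairs Hamming distances and 0-1 matrix multiplication. arXiv:2504.14723.

[Kuhner and Felsenstein (1994)] Kuhner, M., Felsenstein, J., 1994. A simulation comparison of phylogeny algorithms under equal and unequal evolutionary rates. Mol. Biol. Evol. 11, 459–468.

[Kushilevitz et al. (2000)] Kushilevitz, E., Ostrovsky, R., Rabani, Y., 2000. Efficient search for approximate nearest neighbor in high dimensional spaces. SIAM J. Comput. 30, 457–474.

[Pătraşcu and Thorup (2012)] Pătraşcu, M., Thorup, M., 2012. The power of simple tabulation hashing. J. ACM 59 (3).

[Pattengale et al. (2007)] Pattengale, N., Gottlieb, E., Moret, B., 2007. Efficiently computing the Robinson-Foulds metric. J. Comput. Biol. 14, 724–735.

[Robinson and Foulds (1981)] Robinson, D., Foulds, L., 1981. Comparison of phylogenetic trees. Math. Biosciences 53, 131–147.

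[Rudin (1960)] Rudin, W., 1960. Trigonometric series with gaps. J. Math. Mech. 9, 203–227.

[Sul and Williams (2008)] Sul, S.-J., Williams, T., 2008. An experimental analysis of Robinson-Foulds distance matrix algorithms. In: Proc. ESA'08.

[Thorup and Zhang (2012)] Thorup, M., Zhang, Y., 2012. Tabulation-based 5-independent hashing with applications to linear probing and second moment estimation. SIAM J. Comput. 41, 293–331.
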